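# The price of robustness for polynomials in stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials of logarithmic degree recover the communities of a sparse stochastic block model everywhere above the Kesten–Stigum threshold. We ask what degree they need when an adversary edits $k$ edges.

We show that the degree must be $\tilde\Omega(k^{2/3})$, at every signal-to-noise ratio, both for weak recovery and for distinguishing. If vertices with many neighbors are deleted first, the bound is $\tilde\Omega(k^{1/3})$. Both exponents are best possible: we construct polynomials that approach them as the average degree grows. Down to the threshold we obtain the exponents $3/4$ and $1/2$.

For a constant fraction of edits, which semidefinite programming tolerates in polynomial time, the lower bounds extend to polynomial threshold functions and to spectral tests. They also apply, without any adversary, to tests with exponentially small error.

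## 1 Introduction

The two-community stochastic block model $\mathsf{SBM}_n(d,\varepsilon)$ is the standard test case for community detection in sparse graphs. A sample $(\mathbf x,\mathbf G)$ consists of

- uniformly random labels $\mathbf x\in\{\pm1\}^n$, and
- a graph $\mathbf G$ on $[n]$ in which, given the labels, each pair $ij$ is an edge independently with probability $(1+\frac\varepsilon2\mathbf x_i\mathbf x_j)\frac dn$.

*Weak recovery* asks for an estimate correlated with $\mathbf x$. *Distinguishing* asks to tell $\mathbf G$ from the Erdős–Rényi graph, which is the case $\varepsilon=0$. Both are solvable in polynomial time above the Kesten–Stigum threshold $d=4/\varepsilon^2$, and unsolvable below it [Mas14, MNS15, MNS18].

**Polynomials.** The first algorithms to reach the threshold count walks. Hopkins and Steurer [HS17] showed that a matrix of polynomials of degree $O(\log n)$ in the adjacency matrix already has constant correlation with $\mathbf x\mathbf x^{\mathsf T}$. Such polynomials are now a common proxy for efficient algorithms. For a class of planted problems, spectral methods built from them provably match semidefinite programming [HKP+17].

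**Robustness.** Ding, d'Orsi, Nasser and Steurer [DdNS21], building on the robust distinguisher of [BMR21], reached the threshold even when an adversary edits a small constant fraction of the edges. They observe that the walk polynomial is too sensitive to single edges, and they use short walks inside a convex program instead. Later algorithms rely on an adaptive trimming loop [MRW24] or on semidefinite programming [HHM+26].

Their observation concerns one polynomial. A better one might discount walks through suspicious parts of the graph and be robust on its own. We ask what degree this would take. We know of no earlier lower bound for this question.

The closest results are the counterexamples to low-degree conjectures. Most use distributions designed for the purpose [HW21, BHJK25, Mao26]. Jia and Vijayaraghavan [JV26] give an easy instance of robust subspace recovery whose low-degree advantage stays bounded up to degree $n^{\Omega(1)}$. These results do not address the block model.

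### 1.1 Results

Fix $d>0$ and $0<\varepsilon<2$. Let $(\mathbf x,\mathbf G_1)\sim\mathsf{SBM}_n(d,\varepsilon)$, and let $\mathbf G_0$ be the Erdős–Rényi graph with the same $d$. Let $N_k(G)$ be the set of graphs within $k$ edge insertions and deletions of $G$.

A *polynomial* is a real polynomial in the entries of the adjacency matrix $A$. For an integer $1\le\Delta\le\log n$, let $z_i$ indicate that vertex $i$ has at most $\Delta$ neighbors, and put $\bar A_{ij}=z_iz_jA_{ij}$. A *truncated polynomial* is a polynomial in $z$ and $\bar A$. The walk matrices of [DdNS21] are of this kind.

As in [DdNS21], the adversary acts inside the expectation. A function $f$ achieves *$k$-robust distinguishing* if
$$\mathbb E\max_{G^\circ\in N_k(\mathbf G_b)}|f(G^\circ)-b|\le\tfrac14\qquad\text{for }b=0,1.$$
An $n\times n$ matrix $F$ of functions achieves *$k$-robust recovery* if
$$\mathbb E\min_{G^\circ\in N_k(\mathbf G_1)}\langle F(G^\circ),\mathbf x\mathbf x^{\mathsf T}\rangle\ \ge\ \Omega(n)\cdot\mathbb E\max_{G^\circ\in N_k(\mathbf G_1)}\|F(G^\circ)\|_{\mathrm F}\ >0 .$$

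**Theorem 1.1.** *Let $n$ be large and $k\le n$. Polynomials that achieve $k$-robust distinguishing or recovery have degree at least $k^{2/3}/\log^8n$. Truncated polynomials that do so have degree at least $k^{1/3}/\log^8n$.*

So polylogarithmically many edits defeat every polynomial of logarithmic degree. For a linear number of edits, we need no control on the size of the polynomial and almost none on its success probability. Say that $f$ *answers* $1$ where $f>0$ and $0$ elsewhere. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

**Theorem 1.2.** *Fix $\rho,\kappa>0$. Each of the following requires degree $\tilde\Omega(n^{2/3})$, or $\tilde\Omega(n^{1/3})$ for truncated polynomials.*

1. *For $b=0,1$, with probability $e^{-o(n)}$, $f$ answers $b$ on all of $N_{\rho n}(\mathbf G_b)$.*
2. *With probability $e^{-o(n)}$, $\langle F,\mathbf x\mathbf x^{\mathsf T}\rangle>\kappa n\|F\|_{\mathrm F}$ on all of $N_{\rho n}(\mathbf G_1)$.*
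3. *For $b=0,1$, with probability $1-e^{-\Omega(n)}$, $f$ answers $b$ on the uncorrupted graph $\mathbf G_b$.*

Above the threshold and for small $\rho,\kappa$, convex programs achieve all three in polynomial time. This follows from [BMR21, DdNS21], together with Lemma 5.2 for the third item.

**Corollary 1.3.** *Let $M$ be a symmetric $N\times N$ matrix of polynomials of degree $D$, and let $\tau>0$. Suppose that $\|M\|\le\tau$ on $N_{\rho n}(\mathbf G_0)$ and $\|M\|\ge(1+\Omega(1))\tau$ on $N_{\rho n}(\mathbf G_1)$, each with constant probability. Then $D\log(2N)\ge\tilde\Omega(n^{2/3})$. For truncated polynomials the bound is $\tilde\Omega(n^{1/3})$.*

To see this, apply Theorem 1.2 to $\operatorname{Tr}M^{2t}-N\tau^{2t}$ with $t=O(\log 2N)$.

The next theorem shows that the exponents in Theorem 1.1 cannot be raised.

**Theorem 1.4.** *Fix $\beta>0$. Both $k$-robust distinguishing and $k$-robust recovery are achieved with the following degrees.*

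| | *range* | *polynomials* | *truncated polynomials* |
|---|---|---|---|
| (a) | $d\ge d_0(\varepsilon,\beta)$ and $k\le n^{0.66}$ | $\tilde O(k^{2/3+\beta})$ | $\tilde O(k^{1/3+\beta})$ |
| (b) | $d>4/\varepsilon^2$ and $n^{0.51}\le k\le n^{1-\beta}$ | $\tilde O(k^{3/4})$ | $\tilde O(k^{1/2})$ |

We do not determine the exact exponent near the threshold, and our constructions do not reach linear $k$.

### 1.2 Organization

Section 2 explains the ideas and Section 3 fixes notation. Section 4 proves a general moment-matching theorem. Section 5 applies it to prove Theorems 1.1 and 1.2. Section 6 proves Theorem 1.4.

## 2 Techniques

**Small copies of the model.** In a block model with about $m$ vertices, the expected number of copies of a connected pattern with $v$ vertices and $e$ edges is a constant times $m^{v-e}$. For trees, the constant does not depend on $\varepsilon$. For every other pattern, the count does not decrease when $m$ shrinks. A small copy of the model is therefore cheap to insert, yet it supplies as much evidence of communities as the whole graph.

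These counts are polynomials in $1/m$. Polynomial dependence of this kind underlies the collision lower bound of Aaronson and Shi [AS04]. Ambainis, Childs and Liu [ACL11] used it for disjoint unions of random graphs.

We insert about $2J$ components whose inverse sizes are Chebyshev nodes, with the original graph as the end node. Their types alternate between block model and Erdős–Rényi. Swapping all the types changes no expected count with fewer than $J$ edges, and the components cost $O(J^3)$ edits. This gives the exponent $1/3$. The inserted components are easy to discard by other means. The point is that a polynomial of low degree cannot discard them.

**Twins.** *Why should a polynomial without truncation do worse?* It must also behave well on graphs in which some vertices have been replaced by many twins. We show that this leaves a polynomial of degree $D$ almost blind to connected patterns with many more than $D^2/k$ edges. Any mismatch on these patterns can be repaired by rarely inserting graphs with twins. It is therefore enough to take $J\approx D^2/k$, and the constraint $J^3\le k$ gives the exponent $2/3$.

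The one-dimensional ingredient is a version of Špalek's dual polynomial for OR [Špa08], whose exponential decay was exploited in [BKT18]. We combine its copies as in direct product theorems [KŠW07].

**From moments to signs.** Matching moments normally says nothing about the sign of a polynomial, because rare inputs can dominate its mean. Here events of probability $e^{-\tilde O(D)}$ are harmless. The boosting argument of [DdNS21] pushes the error of any robust test below that level. It was introduced to strengthen an algorithm, and we use it to prove a lower bound.

**Achieving robustness.** Like [MRW24], we remove vertices on which the outlying eigenspace has a large diagonal entry. A polynomial of degree $r$ can lower the largest diagonal entry by a factor $r^2$. Each round narrows the range that the next round must handle, so the degrees multiply to only $\tilde O(\sqrt k)$. For large $d$, the vertices to remove can instead be found by looking for collisions among random walks, and Ambainis's quantum algorithm [Amb07] gives a polynomial of degree about $k^{1/3}$. Finally, we simulate truncation much as in Sherstov's polynomials for surjectivity [She18].

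## 3 Preliminaries

Throughout, $n$ is large, $\lambda=\varepsilon/2$ and $L=\log n$. We write $|G|$ for the number of edges of $G$, and $e_U(G)$ for the number that meet a vertex set $U$.

Polynomials are written multilinearly. Truncated polynomials are written in the variables $1-z_i$ and $\bar A_{ij}$, omitting monomials that vanish identically. Let $\|f\|_1$ be the sum of the absolute values of the coefficients, so that $|f|\le\|f\|_1$.

To *smooth* a graph is to flip each pair independently with probability $n^{-2}$. Averaging an untruncated polynomial over smoothing increases neither its degree nor $\|f\|_1$.

**Lemma 3.1.** *Let $\mathbf G^\circ$ be the smoothing of a random graph $\mathbf G'$. Every polynomial of degree at most $D$ satisfies*
$$\|f\|_1\le e^{O(DL^2)}\,\mathbb E|f(\mathbf G^\circ)|.$$
*The same holds for truncated polynomials if $D\le\sqrt n$ and all vertices of $\mathbf G'$ have expected degree $O(1)$.*

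*Proof.* There are at most $n^2$ variables. Choose the monomial $\chi$, with coefficient $c_\chi$, that maximizes $|c_\chi|n^{3\deg\chi}$. Then $\|f\|_1\le2n^{3D}|c_\chi|$. The coefficients of the proper multiples of $\chi$ have total absolute value at most $|c_\chi|\sum_{i\ge1}n^{-i}\le|c_\chi|/2$.

Let the variables of $\chi$ run over $\{0,1\}$ while the others stay fixed. The alternating sum of $f$ has absolute value at least $|c_\chi|/2$. Hence some setting has $|f|\ge2^{-D-1}|c_\chi|$. Without truncation, smoothing produces that setting with probability at least $n^{-2D}$, whatever happens elsewhere.

In the truncated case, $\chi=\prod_{i\in T}(1-z_i)\prod_{e\in H}\bar A_e$, where $H$ avoids $T$ and has maximum degree at most $\Delta$. Give each $i\in T$ a star with $\Delta+1$ new leaves, and let $U$ be the set of all $O(DL)$ vertices used. Suppose the edges meeting $U$ are a subgraph of $H$ together with some of the stars. Varying this choice sets the variables of $\chi$ freely and changes no other variable. With probability at least $1/2$ we have $e_U(\mathbf G')=O(DL)$, and then smoothing produces any given choice with probability $n^{-O(DL)}$. ∎

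## 4 Moment-matching meta-theorem

In this section graphs are taken up to isomorphism. A graph may carry one *mark*, which is an ordered pair of distinct vertices. Marks are needed only for recovery.

Write $[G]$ for $G$ with its isolated unmarked vertices removed. Formal linear combinations of these symbols form a commutative algebra. The product is disjoint union, and the product of two marked graphs is zero. Define
$$\partial H=\sum_{H'\subseteq H}(-1)^{|H|-|H'|}[H'],\qquad\text{so that}\qquad[G]=\sum_{H\subseteq G}\partial H .$$
Both sums run over edge subsets and keep the mark. The elements $\partial H$ form a second basis, and $\partial H\cdot\partial H'=\partial(H\sqcup H')$. We call the coordinates in this basis *counts*. For a probability distribution, they are the expected subgraph counts.

Let $\mathcal I_j$ be the span of the $\partial H$ with $|H|\ge j$. Then $\mathcal I_i\mathcal I_j\subseteq\mathcal I_{i+j}$. Fix parameters with
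$$1\le D\le n,\qquad J\ge L^2,\qquad 0<\theta=o(1),\qquad\theta D=o(J).\tag{4.1}$$
Write $a\equiv a'$ if $a-a'\in\mathcal I_{D+1}$. For $a=\sum_Ga(G)[G]$, put $\|a\|=\sum_G|a(G)|e^{\theta|G|}$. For a formal power series $a=\sum_va_v\zeta^v$, read $\equiv$ coefficientwise and put $\|a\|=\sum_ve^v\|a_v\|$.

A *block* is a triple $(m,\alpha,c)$ of reals with $J\le m\le n$, $0\le\alpha<1$ and $|c|\le1$. Let $\mathbf B_v$ be the graph on $[v]$ with uniform labels $\mathbf x$ and edge probabilities $(1+\alpha\mathbf x_i\mathbf x_j)d/m$. The block has the generating function
$$Z=\sum_{v\ge0}\frac{(m\zeta)^v}{v!}\,\mathbb E\Big([\mathbf B_v]+\frac cm\sum_{u\ne w}\mathbf x_u\mathbf x_w[\mathbf B_v,uw]\Big).\tag{4.2}$$

Expand this in the basis $\partial H$. A marked term vanishes unless $u$ and $w$ lie in one component of $H$, as we see by flipping the labels of a component. So each term factors over components, and the exponential formula gives $Z=\exp(\sum_HK_H)$. Here $H$ runs over connected graphs on $[v]$ for all $v\ge1$, and
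$$K_H=\frac{\zeta^v}{v!}\,m^{v-|H|}d^{|H|}\;\mathbb E\Big[\prod_{ij\in H}(1+\alpha\mathbf x_i\mathbf x_j)\Big(\partial H+\frac cm\sum_{u\ne w}\mathbf x_u\mathbf x_w\,\partial(H,uw)\Big)\Big].\tag{4.3}$$
Let $P=\sum_{|H|<J}K_H$. For a list of blocks, let $Z$ be the product of their generating functions and $P$ the sum of their series $P$.

**Theorem 4.1.** *Suppose two lists of at most $n$ blocks have the same $P$. Then their generating functions $Z,Z'$ agree modulo $\mathcal I_J$. Moreover, $Z\equiv Z'(1+a)$ for a series $a$ with no constant term and $\|a\|\le n^{-5}$.*

The first claim is immediate from (4.3). For the second we use a seminorm that discounts elements with vanishing counts. For $\sigma>0$, put
$$\|a\|_*=\inf\Big\{\sum_{j=0}^De^{-\sigma j}\|a^{(j)}\|\ :\ a\equiv\sum_{j=0}^Da^{(j)},\ \ a^{(j)}\in\mathcal I_j\Big\}.$$
It is submultiplicative. For series, put $\|a\|_{*,R}=\sum_vR^v\|a_v\|_*$.

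**Lemma 4.2.** *For some $\sigma=O(\theta)$, every block satisfies $\|Ze^{-P}-1\|_{*,e}\le3n2^{-J}$.*

*Proof of Theorem 4.1.* The quotient $Z/Z'$ is a product of at most $2n$ series $Ze^{-P}$ of single blocks and their inverses. Hence $\|Z/Z'-1\|_{*,e}\le n^32^{-J}$. By the definition of the seminorm, $Z/Z'-1\equiv a$ for a series with $\|a\|\le2e^{\sigma D}n^32^{-J}$. By (4.1), this is at most $n^{-5}$. ∎

### 4.1 Replacing vertices by twins

Let $\nabla G=\sum_U(-1)^{|U|}[G-U]$, where $U$ runs over the sets of unmarked vertices of $G$. Equivalently, $\nabla G$ is the sum of $\partial H$ over those $H\subseteq G$ that touch every unmarked vertex.

**Lemma 4.3.** *For every constant $\delta\in(0,1)$ there is $\sigma=O(\theta)$ such that every graph $G$ with $v'$ unmarked vertices satisfies $\|\nabla G\|_*\le\delta^{v'}3^{|G|}$. If none of these vertices is isolated, then also $\|\partial G\|_*\le\delta^{v'}4^{|G|}$.*

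*Proof.* Choose an integer $B$ with $(2/\delta)^{2/B}\le2$. Put
$$\delta_0=(\delta/2)^{B+1},\qquad h=\lceil14/\delta_0\rceil,\qquad j=\lfloor1/(2\theta Bh)\rfloor.$$
Give a signed measure $\phi$ on $\mathbb N$ the weight $\sum_t|\phi(t)|e^{\theta Bt}$.

We first split the functional $p\mapsto p(1)-p(0)$ into two parts. Let $\ell_i$ be the Lagrange polynomials for the nodes $hi^2$, $0\le i\le j$. For $i\ge1$,
$$|\ell_i(1)|\le\frac1{hi^2}\prod_{1\le r\le j,\ r\ne i}\frac{r^2}{|i^2-r^2|}=\frac2{hi^2}\cdot\frac{j!^2}{(j-i)!\,(j+i)!}\le\frac2{hi^2}\,e^{-i^2/(2j)}.$$
Let $\phi$ be the measure $p\mapsto\sum_{i\ge1}\ell_i(1)\,(p(hi^2)-p(0))$. Since $\theta Bh\le1/(2j)$, its weight is at most $7/h\le\delta_0/2$. The remainder $\psi(p)=p(1)-p(0)-\phi(p)$ has weight at most $4$, and it annihilates polynomials of degree at most $j$. Choose $\sigma=O(\theta)$ with $4e^{-\sigma j}\le\delta_0/2$.

At most $2|G|/B$ vertices have more than $B$ neighbors. So there is an independent set $I$ of unmarked vertices, each with at most $B$ neighbors, such that
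$$|I|\ge\frac{v'-2|G|/B}{B+1}.$$
Fix the part of $U$ outside $I$ and delete it. For $t\in\mathbb N^I$, let $G(t)$ be the result of replacing each $u\in I$ by $t_u$ nonadjacent copies of itself. It has at most $|G|+B\sum_ut_u$ edges. The count of a pattern with $r$ edges in $G(t)$ is a polynomial in $t$ of degree at most $r$, because each edge touches at most one copy.

The sum over the rest of $U$ applies $\phi+\psi$ to each coordinate of $t\mapsto[G(t)]$. Expand this product. A term with $s$ factors $\psi$ annihilates polynomials of degree less than $sj$, so it lies in $\mathcal I_{sj}$. The sum therefore has seminorm at most $e^{\theta|G|}\delta_0^{|I|}$. Altogether,
$$\|\nabla G\|_*\le2^{v'}e^{\theta|G|}(\delta/2)^{v'-2|G|/B}\le\delta^{v'}3^{|G|}.$$

If no unmarked vertex is isolated, then $\partial G=\sum_{G'\subseteq G}(-1)^{|G|-|G'|}\nabla G'$, where each $G'$ keeps the vertex set of $G$. Indeed, the terms with $U\ne\emptyset$ cancel. The second bound follows by summing the first. ∎

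### 4.2 Large patterns are negligible

*Proof of Lemma 4.2.* Put $R=e^5$, and apply Lemma 4.3 with a small enough constant $\delta$. Let $K$ be the sum of $K_H$ over connected graphs with $2\le v\le m$ vertices.

For such $H$, equation (4.3) gives
$$2^{|H|}\|K_H\|_{*,R}\le\frac{(mR\delta)^v}{v!}\Big(\frac{16d}m\Big)^{|H|}\Big(1+\frac{v^2}{m\delta^2}\Big).$$
Every connected graph contains a spanning tree, so for $v\le m$,
$$\sum_{H\text{ connected on }[v]}(16d/m)^{|H|}\le v^{v-2}(16d/m)^{v-1}e^{8dv}.$$
For small $\delta$ we obtain
$$\sum_{2\le v\le m}\ \sum_H2^{|H|}\|K_H\|_{*,R}\le m .$$
A connected graph with fewer than $J$ edges has at most $J\le m$ vertices. Hence
$$\|K\|_{*,R}\le m\qquad\text{and}\qquad\|m\zeta+K-P\|_{*,R}\le m2^{-J}.\tag{4.4}$$

Patterns with more than $m$ vertices can be dense, so we bound them together rather than one at a time. The series $T=e^{-m\zeta}Z$ is obtained from (4.2) by applying $\nabla$ to every graph. Its terms with $v>2D+2$ lie in $\mathcal I_{D+1}$. Put $C=4e^2R$ and consider the other terms.

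- For $v\le Cm$ we have $\mathbb E\,3^{|\mathbf B_v|}\le e^{2dCv}$. By Lemma 4.3, these terms contribute at most $n^3\exp(mR\delta e^{2dC})\le n^3e^m$ to $\|T\|_{*,R}$.
- For $Cm<v\le2D+2$ we use $\|\nabla G\|_*\le2^ve^{\theta|G|}$. By (4.1), $\mathbb E\,e^{\theta|\mathbf B_v|}\le e^{2\theta dv^2/m}\le e^v$. These terms contribute at most $\sum_v(1+v^2)2^{-v}=O(1)$.

Thus $\|T\|_{*,R}\le e^{2m}$, and so $\|Te^{-K}\|_{*,R}\le e^{3m}$. The series $Te^{-K}-1$ contains only powers $\zeta^v$ with $v>m$. Shrinking the radius from $e^5$ to $e$ gives $\|Te^{-K}-1\|_{*,e}\le e^{-m}$.

Finally, $Ze^{-P}=e^{m\zeta+K-P}\cdot Te^{-K}$, and the lemma follows from (4.4). ∎

## 5 Lower bounds for the stochastic block model

Both lower bounds follow from one statement.

**Theorem 5.1.** *Let $k\le n$, $1\le D\le k^{2/3}/L^8$ and $\eta=e^{-DL^3}$. There are random corruptions $\mathbf G_0^\circ$ of $\mathbf G_0$, and $\mathbf G_1^\circ,\mathbf G_2^\circ$ of $\mathbf G_1$, with the following properties for all polynomials $f$ and matrices $F$ of degree at most $D$.*

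1. *Each corruption makes at most $k$ edits, except with probability $\eta$.*
2. *$\|f\|_1\le\eta^{-1/2}\,\mathbb E|f(\mathbf G_b^\circ)|$ for $b=0,1,2$.*
3. *$|\mathbb Ef(\mathbf G_1^\circ)-\mathbb Ef(\mathbf G_0^\circ)|\le o(1)\cdot\mathbb E|f(\mathbf G_1^\circ)|$.*
4. *$|\mathbb E\langle F(\mathbf G_2^\circ),\mathbf x\mathbf x^{\mathsf T}\rangle|\le o(n)\cdot\mathbb E\|F(\mathbf G_2^\circ)\|_{\mathrm F}$.*

*The same holds for truncated polynomials when $D\le k^{1/3}/L^8$.*

By item 2, an error of size $n^{O(1)}\eta\|f\|_1$ is $o(1)\cdot\mathbb E|f(\mathbf G_b^\circ)|$. The same holds entrywise for $F$. In particular, events of probability $O(\eta)$ can be ignored in the expectations below.

*Proof of Theorem 1.1.* Constants solve neither task, so we may assume $D\ge1$.

If $f$ distinguishes robustly, then items 1 and 2, applied to $f-b$, give $\mathbb E|f(\mathbf G_b^\circ)-b|\le\frac14+o(1)$ for $b=0,1$. This contradicts item 3.

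For recovery, let $\Phi=\mathbb E\max_{N_k(\mathbf G_1)}\|F\|_{\mathrm F}$. Items 1 and 2 give $\mathbb E\|F(\mathbf G_2^\circ)\|_{\mathrm F}\le2\Phi$. With item 4, they also give
$$\mathbb E\min_{N_k(\mathbf G_1)}\langle F,\mathbf x\mathbf x^{\mathsf T}\rangle\le\mathbb E\langle F(\mathbf G_2^\circ),\mathbf x\mathbf x^{\mathsf T}\rangle+o(n)\Phi\le o(n)\Phi.\qquad∎$$

### 5.1 Applying the meta-theorem

We now prove Theorem 5.1. Put
$$J=\lceil k^{1/3}/L^2\rceil,\qquad k'=\lceil k/L\rceil,\qquad\theta=2DL^3/k'.$$
Since $D\ge1$, we have $k\ge L^{12}$, and (4.1) holds.

**The lists.** For $-J<j\le J$ define $m_j$ by
$$\frac1{m_j}=\frac1n+\frac1{2J}\sin^2\frac{\pi j}{2J}.$$
Then $m_0=n$ and all $m_j\ge J$. For $j\ne0$ we have $m_j=\Theta(J^3/j^2)$. For $0\le r<J$, the quantity $m_j^{-r}$ is a trigonometric polynomial of degree $r$ in $\pi j/J$. Therefore
$$\sum_j(-1)^jm_j^{-r}=0.\tag{5.1}$$

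For $b=0,1$, list $b$ consists of the blocks $(m_j,\alpha_j,0)$, where $\alpha_j=\lambda$ if $j+b$ is odd and $\alpha_j=0$ otherwise. These two lists have the same $P$. Indeed, for a tree the expectation in (4.3) does not depend on $\alpha$, and for every other pattern (5.1) applies with $r=|H|-v$.

List 2 has $r_j$ copies of the block $(m_j,\lambda,(-1)^j/r_j)$, where $r_0=1$ and $r_j=|j|\lceil L^3\rceil$ otherwise. By (5.1) with $r=|H|-v+1$, its $P$ does not change if we replace every $c$ by $0$.

We call the block with $j=0$ the *main block*. In each list, the other blocks have total size $O(J^3L^4)=o(k')$.

**The correction.** Let $Z_0,Z_1$ be the generating functions of lists 0 and 1. Write that of list 2 as $Z_2+Z_2^\bullet$, where $Z_2^\bullet$ is the marked part. For a series $a$, obtain $|a|$ by taking absolute values in the basis $[G]$ and then forgetting marks.

Theorem 4.1 gives $Z_1\equiv Z_0(1+a)$ and $Z_2^\bullet\equiv Z_2a'$. By projecting, we may take $a$ unmarked and $a'$ marked. Define
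$$W_1=\sum_{i\ge0}|a|^i,\qquad W_0=(1+a)W_1=1+(|a|+a)W_1,\qquad W_2=\sum_{i\ge0}(n|a'|)^i .$$
These series are nonnegative, with constant term $1$ and norm at most $2$. They satisfy
$$Z_1W_1\equiv Z_0W_0,\qquad Z_2^\bullet W_2\equiv Z_2W_2a',\qquad W_2|a'|\le W_2/n.\tag{5.2}$$
For truncated polynomials we instead take $a=a'=0$. Then (5.2) holds modulo $\mathcal I_J$.

**The corrupted graphs.** Fix a list with block sizes $m_{(i)}$ and total size $\bar m$. Let $\mu_N$ be the law of the following graph on $N$ vertices. Each vertex joins block $i$ with probability $m_{(i)}/\bar m$, and edges are drawn inside the blocks as in (4.2). Then $Z_b=\sum_N\frac{(\bar m\zeta)^N}{N!}\mu_N$.

Put $n'=n-3k'$. The coefficient of $\zeta^{n'}$ in $Z_bW_b$ is proportional to
$$\sum_v\omega_v\,\mu_{n'-v}\,W_{b,v},\qquad\text{where }\ \omega_v=\frac{n'!}{(n'-v)!\,\bar m^v}\le1.\tag{5.3}$$
This is a positive measure of mass between $1$ and $2$. It describes a sample from $\mu_{n'-v}$ together with a disjoint extra graph $G'$.

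Discard the terms with $v+|G'|>k'$. This changes each count with at most $D$ edges by at most
$$2\max_{s>k'}e^{-\theta s}(n^2+s)^D\le\eta^{2-o(1)}.$$
The same bound holds for the marked series in (5.2). Now normalize, place the graph on $[n]$ uniformly at random, and smooth it. The result is $\mathbf G_b^\circ$.

The main block has exactly the edge probabilities of the uncorrupted model. So we can couple the two graphs to share their labels and, before smoothing, their edges inside that block.

**Counting edits.** Let $\mathbf N_i$ be the number of vertices in block $i$. In this paragraph, sums omit the main block.

For a set $S$ of blocks, $\mathbb E\exp\big(\sum_S(\mathbf N_i-2m_{(i)})\big)\le\exp\big(-\frac14\sum_Sm_{(i)}\big)$. Summing over $S$ gives
$$\mathbb P\Big[\sum_i(\mathbf N_i-2m_{(i)})_+>y\Big]\le e^{-y}(1+e^{-J/4})^n\le2e^{-y}.$$
Take $y=\sqrt{k'J}/2$, which is much larger than $DL^3$. Except with probability $\eta^2$,
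$$\sum_i\mathbf N_i\le k'\qquad\text{and}\qquad\sum_i\frac{\mathbf N_i^2}{m_{(i)}}\le8\sum_im_{(i)}+\frac{2y^2}J\le k'.\tag{5.4}$$

On this event, at most $5k'$ vertices lie outside the main block. The edits delete the old edges at these vertices, insert the other blocks and $G'$, and smooth. Given the blocks and $G'$, their number is at most a sum of independent indicators with mean $O(k')=o(k)$. It exceeds $k$ with probability at most $e^{-k/2}$. This proves item 1. Item 2 is Lemma 3.1.

**Polynomials.** After uniform placement, the expectation of a monomial is a count divided by a positive integer. So (5.2) gives $|\mathbb Ef(\mathbf G_1^\circ)-\mathbb Ef(\mathbf G_0^\circ)|\le\eta\|f\|_1$, which proves item 3.

For item 4, put $\mathbf X_{uw}=c_{(i)}\mathbf x_u\mathbf x_w/m_{(i)}$ if $u\ne w$ both lie in block $i$ of list 2, and $\mathbf X_{uw}=0$ otherwise. Consider the linear functional that sends a marked graph to the expected entry of $F$ at its mark, after placement and smoothing. It is a combination of counts with at most $D$ edges.

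Apply this functional to the coefficient of $\zeta^{n'}$ in the second relation of (5.2), with the same discarding and normalization. The left side gives $\mathbb E\langle F(\mathbf G_2^\circ),\mathbf X\rangle$. By the third relation, the right side is at most $\frac1n\mathbb E\|F(\mathbf G_2^\circ)\|_{\mathrm F}$ in absolute value. Hence
$$|\mathbb E\langle F(\mathbf G_2^\circ),\mathbf X\rangle|\le o(1)\cdot\mathbb E\|F(\mathbf G_2^\circ)\|_{\mathrm F}.$$

Outside the main block, $c_{(i)}^2/m_{(i)}=O(1/(J^3L^6))=O(1/k)$. So on the event (5.4), those blocks contribute $O(k'/k)=o(1)$ to $\|\mathbf X\|_{\mathrm F}^2$. The main block has $n-o(n)$ vertices. Thus $\|\mathbf X-\mathbf x\mathbf x^{\mathsf T}/n\|_{\mathrm F}=o(1)$ on that event, and item 4 follows.

**Truncated polynomials.** A truncated monomial is a Boolean function of the pairs that meet some set $U$ with $|U|\le2D$. In its multilinear expansion in $A$, each coefficient of degree $r$ has absolute value at most $2^r$. So the terms of degree at least $J$ contribute at most $2^{-J}5^{e_U}$.

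We claim that $\mathbb E\,5^{e_U(\mathbf G_b^\circ)}\le e^{O(D)}$. Condition on the $n'$ vertices in use and on the blocks of the vertices in $U$. The pairs inside $U$ have total edge probability $O(D^2/J)=O(D)$, and smoothing adds $O(1)$. Every other vertex chooses its block independently. Its total edge probability to $U$ is always at most $4dD/J\le1$, and is $O(D/n)$ on average. Multiplying the moment generating functions proves the claim.

Thus there is a polynomial $\tilde f$ of degree less than $J$ with
$$\mathbb E|(f-\tilde f)(\mathbf G_b^\circ)|\le2^{-J}e^{O(D)}\|f\|_1\le\eta\|f\|_1\qquad\text{for }b=0,1,2.$$
In this case no terms were discarded, and (5.2) holds exactly in degrees less than $J$. So $\mathbb E\tilde f(\mathbf G_1^\circ)=\mathbb E\tilde f(\mathbf G_0^\circ)$ and $\mathbb E\langle\tilde F(\mathbf G_2^\circ),\mathbf X\rangle=0$. Items 3 and 4 follow as before. ∎

### 5.2 Boosting the probability of success

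We use the boosting argument of [DdNS21, Section 5.2], with a concentration inequality suited to sparse graphs. Let the distance between $(x,G)$ and $(x',G')$ be the number of labels and edges in which they differ.

**Lemma 5.2.** *In either model, for every event $\mathcal E$ and every $t\le n$,*
$$\mathbb P[\mathcal E]\cdot\mathbb P[\operatorname{dist}((\mathbf x,\mathbf G),\mathcal E)\ge t]\le4e^{-\Omega(t^2/n)}.$$

*Proof.* Let $\varphi$ be the distance to $\mathcal E$. Given $\mathbf x$, its edge-exposure martingale has increments at most $1$ and total variance at most $dn$. Changing one label changes $\mathbb E[\varphi\mid\mathbf x]$ by at most $1+2d$. The inequalities of Freedman and McDiarmid give $\mathbb P[|\varphi-\mathbb E\varphi|\ge t/2]\le4e^{-\Omega(t^2/n)}$. One of the events $\{\varphi=0\}$ and $\{\varphi\ge t\}$ is contained in this deviation event. ∎

*Proof of Theorem 1.2.* Take $k=\lfloor n/L^2\rfloor$, and suppose that the degree is in the range of Theorem 5.1.

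In case 1, Lemma 5.2 with $t=\rho n/2$ shows that $f$ answers $b$ on all of $N_k(\mathbf G_b)$ with probability $1-e^{-\Omega(n)}$. The same is true in case 3. Indeed, an edit changes the probability of a graph by a factor $O(n)$. So the $k$-neighborhood of the error set has probability at most $n^{O(k)}e^{-\Omega(n)}=e^{-\Omega(n)}$.

In both cases, $f$ answers correctly on $\mathbf G_0^\circ$ and $\mathbf G_1^\circ$ except with probability $2\eta$. By item 2 of Theorem 5.1,
$$\mathbb Ef(\mathbf G_1^\circ)-\mathbb Ef(\mathbf G_0^\circ)\ge(1-o(1))\,\mathbb E|f(\mathbf G_1^\circ)|>0 .$$
This contradicts item 3.

In case 2, use Lemma 5.2 with $t=\gamma n$ for a small constant $\gamma$. Changing $\gamma n$ labels moves $xx^{\mathsf T}$ by $O(\sqrt\gamma\,n)$ in Frobenius norm. So $\langle F,\mathbf x\mathbf x^{\mathsf T}\rangle\ge\frac\kappa2n\|F\|_{\mathrm F}$ holds at $\mathbf G_2^\circ$ except with probability $2\eta$. As $F$ is not identically zero, this contradicts items 2 and 4. ∎

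## 6 Robust polynomials for the stochastic block model

We construct the truncated polynomials of Theorem 1.4 first, and remove the truncation at the end.

### 6.1 Trimming with polynomials

Let $Q,Q^\circ$ be symmetric $n\times n$ matrices of norm at most $1$. Suppose that $Q^\circ-Q$ is supported on $S\times S$, where $|S|\le s$. Fix constants $\vartheta,\gamma\in(0,1)$, and suppose that $Q$ has at most $q$ eigenvalues above $\vartheta-\gamma$. Put $c=\gamma/9$.

A *step polynomial from $y_0$ to $y_1$* maps $[-1,1]$ into $[0,1]$, is at most $n^{-2}$ below $y_0$, and is at least $1-n^{-2}$ above $y_1$. For constants $y_0<y_1$, a binomial tail gives one of degree $O(L)$. Let $g_0$ be a step polynomial from $\vartheta$ to $\vartheta+\gamma$. Let $g(y)$ be $y$ times a step polynomial from $1-2c$ to $1-c$.

**Algorithm 6.1.** Put $M_0=g_0(Q^\circ)$ and $\tau_0=1$. In round $i\ge1$, with threshold $\tau_i$:

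1. Choose a *mask*, that is, a diagonal matrix $\Lambda$ with entries in $[-1,1]$ such that $\Lambda_{vv}^2(M_{i-1})_{vv}\le\tau_i$ for all $v$.
2. Set $M_i=g(\Lambda M_{i-1}\Lambda)$.

**Lemma 6.2.**

1. *For every $Q^\circ$ of norm at most $1$, we have $0\preceq M_i\preceq I$, and the diagonal of $M_i$ is at most $\tau_i$.*
2. *$M_i$ has at most $q+s\tau_i/(2c)$ eigenvalues above $n^{-2}$.*
3. *If a unit vector $u$ has $u^{\mathsf T}M_{i-1}u\ge1-\delta$ and $\|\Lambda u-u\|\le\delta$, then $u^{\mathsf T}M_iu\ge1-3\delta/c-n^{-2}$.*

*Proof.* Put $Y=\Lambda M_{i-1}\Lambda$. Since $0\le g(y)\le y$ on $[0,1]$, we have $0\preceq M_i\preceq Y$, which gives item 1. Item 3 follows from $u^{\mathsf T}Yu\ge1-3\delta$ and $1-g(y)\le(1-y)/c+n^{-2}$.

For $i=0$, item 2 follows from interlacing. For $i\ge1$, consider the vectors supported off $S$. On a subspace of codimension at most $q$, unit vectors satisfy $u^{\mathsf T}Q^\circ u\le\vartheta-\gamma$. Such a vector has spectral mass at least $\gamma/2$ below $\vartheta$, so $u^{\mathsf T}M_0u\le1-4c$. Hence the principal submatrix of $M_0$ off $S$ has at most $q$ eigenvalues above $1-4c$.

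The matrix $Y$ inherits this property, because $Y\preceq\Lambda'M_0\Lambda'$, where $\Lambda'$ is the product of the masks so far. With $\Pi_S$ the coordinate projection, write
$$Y=Y^{1/2}\Pi_SY^{1/2}+Y^{1/2}(I-\Pi_S)Y^{1/2}.$$
The first summand has trace at most $s\tau_i$, so it has at most $s\tau_i/(2c)$ eigenvalues above $2c$. The second has at most $q$ eigenvalues above $1-4c$. Weyl's inequality now bounds the number of eigenvalues of $Y$ above $1-2c$. ∎

In both applications, $q=b+1$ for the graph $\mathbf G_b$, and the last threshold is at most $c/s$. So the final matrix $M$ has at most $b+1$ eigenvalues above $n^{-2}$. We output
$$F=M\qquad\text{and}\qquad f=\tfrac12\big((\operatorname{Tr}M)^2-\operatorname{Tr}M^2\big).$$
Then $\|F\|_{\mathrm F}\le2$, and $f=o(1)$ for $b=0$. For $b=1$, it remains to show that $M$ has two eigenvalues of at least $0.95$ and that $\mathbf x^{\mathsf T}M\mathbf x\ge\Omega(n)$. Both outputs are bounded by $n^2$ on all graphs, so a failure probability of $O(n^{-4})$ is harmless.

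### 6.2 Large average degree

*Proof of Theorem 1.4(a), truncated case.* Take $\Delta=\lceil4d\rceil$. Let $Q$ and $Q^\circ$ be the matrices $\bar A/\Delta$ of the uncorrupted and the corrupted graph. They differ only on a set $S\times S$ with $s=O(k)$.

By [LLV17, Theorem 1.1], with probability $1-O(n^{-4})$,
$$\Big\|Q-\tfrac d{\Delta n}\big(\mathbf 1\mathbf 1^{\mathsf T}+b\lambda\,\mathbf x\mathbf x^{\mathsf T}\big)\Big\|\le\xi:=C/\sqrt d,$$
where $C$ is an absolute constant. That theorem requires that at most $5n/d$ vertices are truncated, which holds with exponentially high probability.

Take $\vartheta=2\gamma=\lambda/10$. For $b=1$, the nearly orthogonal vectors $u=\mathbf 1/\sqrt n$ and $u=\mathbf x/\sqrt n$ satisfy $\|Q^\circ u-\mu u\|\le\xi+o(1)$ for some $\mu\ge\vartheta+2\gamma$. Hence $u^{\mathsf T}M_0u\ge1-(\xi/\gamma)^2-o(1)$.

We run one round, with $\tau=c/s$. For large $d$, Lemma 6.2 finishes the proof once we have a mask with $\sum_v(1-\Lambda_{vv})=o(n)$.

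**The mask.** Let $\ell$ be the least integer with $(\xi/\vartheta)^{2\ell}\le\tau/L^2$. Put $\pi^*=\tau\vartheta^{2\ell}/2$. Then $1/\pi^*=\tilde O(k^{1+\beta'})$, where $\beta'\to0$ as $d\to\infty$. Let $\pi_v=\|(Q^\circ)^\ell e_v\|^2$. We have
$$(M_0)_{vv}\le n^{-2}+\vartheta^{-2\ell}\pi_v .$$
So $\Lambda$ is a mask provided that $0\le\Lambda_{vv}\le1/n$ whenever $\pi_v\ge\pi^*$.

The matrix $Q^\circ$ describes a walk that picks $i\in[\Delta]$ and moves to the $i$-th neighbor, dying if there is none. Two independent $\ell$-step walks from $v$ survive and end at the same vertex with probability $\pi_v$. Among $N=\lceil C'/\sqrt{\pi^*}\rceil$ walks, the number of such collisions has mean $\binom N2\pi_v$ and variance at most $N^2\pi_v+N^3\pi_v^{3/2}$. So for large $C'$, a collision occurs with probability at least $1/2$ when $\pi_v\ge\pi^*$.

Ambainis's algorithm [Amb07] decides whether $N$ values are distinct with $O(N^{2/3})$ quantum queries. Give dead walks distinct dummy values, reduce the error to $n^{-2}$, and repeat with $O(L)$ independent sets of walks. Let $\Lambda_{vv}$ be the probability that no collision is reported. This is a mask on every graph, and
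$$1-\Lambda_{vv}\le O(L)\,\pi_v/\pi^*+o(1).$$

The acceptance probability of a quantum algorithm is a polynomial in the indicators of the input values, of degree at most twice the number of queries [BBC+01]. The indicator that $w$ is the $i$-th neighbor of $u$ is $\bar A_{uw}$ times a function of $\sum_{w'<w}\bar A_{uw'}\in\{0,\dots,\Delta\}$. So the indicator of a walk's endpoint has degree $O(\ell\Delta)$. Therefore $\Lambda$, and with it $M$, has degree $\tilde O(k^{(1+\beta')/3})$ in $\bar A$.

**Few vertices are masked.** Let $h_v$ be the probability that the walk from $v$ visits $S$. Then $\pi_v\le2\|Q^\ell e_v\|^2+2h_v^2$. Moreover,
$$\sum_vh_v\le(\ell+1)s\qquad\text{and}\qquad\sum_v\|Q^\ell e_v\|^2\le2+n\xi^{2\ell}.$$
Using $\min(1,y^2)\le y$ for $y\ge0$, we get
$$\sum_v(1-\Lambda_{vv})\le o(n)+O(L)\,\frac{2+n\xi^{2\ell}}{\pi^*}+O\Big(\ell s\sqrt{L/\pi^*}\Big)=o(n)+\tilde O\big(k^{(3+\beta')/2}\big).$$
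This is $o(n)$ for $k\le n^{0.66}$ and small $\beta'$. ∎

### 6.3 Down to the Kesten–Stigum threshold

For $0<t<1$, let $\mathcal D$ be the diagonal matrix with entries $\deg(v)+t^{-2}-1$. Put $Q=\mathcal D^{-1/2}A\mathcal D^{-1/2}$, which has norm at most $1$ for every graph. The next lemma adapts known facts about the Bethe Hessian; compare [MRW24, HHM+26].

**Lemma 6.3.** *Let $d\lambda^2>1$. There are constants $t,\gamma>0$ such that the following holds with probability $1-o(1)$. The matrix $Q(\mathbf G_b)$ has at most $b+1$ eigenvalues above $t$. For $b=1$ there are two, and both are at least $t+3\gamma$. The projection $\Pi$ onto their eigenvectors satisfies $\|\Pi\mathbf x\|^2\ge\Omega(n)$. Each of the two eigenvectors is within $o(1)$ of a vector with entries $\tilde O(n^{-1/2})$.*

*Proof.* Let $\mathcal H(t)=I-tA+t^2(\operatorname{diag}(\deg)-I)$ be the Bethe Hessian, and let $A^{(\ell)}$ count nonbacktracking walks of length $\ell$. We use two results, both of which hold with probability $1-o(1)$.

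- By [MRW24, Proposition 2.2], there are constants $t<1/\sqrt d$ and $\ell$ such that $\langle A^{(\ell)}\mathbf x,\mathcal H(t)A^{(\ell)}\mathbf x\rangle\le-\Omega(n)$ for $b=1$.
- By [BLM18, Theorems 3 and 4], the nonbacktracking matrix of $\mathbf G_b$ has $b+1$ outlying eigenvalues, near $d$ and, for $b=1$, near $d\lambda$. All the others have modulus at most $\sqrt d+o(1)$.

By the Ihara–Bass formula, the zeros of $\det\mathcal H$ in $(-1,1)$ are reciprocals of nonbacktracking eigenvalues, with multiplicity. Since $\mathcal H(0)=I$, the matrix $\mathcal H(t)$ has at most $b+1$ negative eigenvalues and $\mathcal H(-t)$ has none. The matrices $tI\mp Q$ are congruent to $\mathcal H(\pm t)$. So $Q$ has at most $b+1$ eigenvalues above $t$ and none below $-t$.

Now let $b=1$. The graph converges locally to a Poisson tree with root $o$, on which labels have correlation $\lambda^{\operatorname{dist}}$. All local quantities below have bounded moments. So for fixed $j$, in probability,
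$$\tfrac1n\|Q^j\mathbf x\|^2\to a_j:=\mathbb E\sum_{u,w}(Q^j)_{ou}(Q^j)_{ow}\,\lambda^{\operatorname{dist}(u,w)}.$$
Likewise, $\frac1n\|Q^j\mathbf 1\|^2$ has a limit of at least $a_j$, and $\frac1n\langle Q^j\mathbf 1,Q^j\mathbf x\rangle\to0$.

The first result above says that $y=\mathcal D^{1/2}A^{(\ell)}\mathbf x$ has $\|y\|^2=\Theta(n)$ and $y^{\mathsf T}Qy\ge t'\|y\|^2$, for a constant $t'>t$. Replace $\mathcal D^{1/2}A^{(\ell)}$ by its entrywise minimum with $CQ^\ell$. For a large constant $C$, dominated convergence shows that both properties persist, with a slightly smaller $t'>t$. Jensen's inequality gives $\|Q^jy\|^2\ge t'^{2j}\|y\|^2$. All entries and correlations are nonnegative, so the limit of $\frac1n\|Q^jy\|^2$ is at most $C^2a_{j+\ell}$. Hence $a_j/t^{2j}\to\infty$.

Fix $j$ with $a_j>4t^{2j}$. Then $\|Q^jy\|\ge2t^j\|y\|$ for all $y\in\operatorname{span}(\mathbf 1,\mathbf x)$. So two eigenvalues are at least $2^{1/j}t$, and $\|\Pi y\|^2\ge3t^{2j}\|y\|^2$ on this span.

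In particular, each of the two eigenvectors equals $\Pi y$ for some $y$ with entries $O(n^{-1/2})$. Up to $o(1)$ in norm, $\Pi$ is a polynomial in $Q$ of degree $O(\log L)$ that is bounded on $[-1,1]$. Its coefficients are therefore $L^{O(1)}$. The powers of $Q$ have row sums $O(\sqrt L)$, since $\mathcal D^{-1}A$ is substochastic and all vertex degrees are at most $L$. This proves the last claim. ∎

*Proof of Theorem 1.4(b), truncated case.* We first allow $2k$ edits. Take $\Delta=\lfloor L\rfloor$, so that with high probability no vertex of the uncorrupted graph is truncated. Let $Q^\circ$ be the matrix $Q$ of the truncated corrupted graph. By interpolation, its entries have degree $O(L)$ in $\bar A$. It differs from $Q$ only on the $s=O(kL^2)$ vertices within distance two of an edited pair.

Take $\vartheta=t+\gamma$ and run $p=\lceil3/\beta\rceil$ rounds. Let $r$ be the least odd integer with $r^{2p}\ge sL$, and put $\tau_i=r^{-2i}$. In round $i$, use $\Lambda_{vv}=h((M_{i-1})_{vv})$, where
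$$h(\tau_{i-1}\sin^2\omega)=\frac{\sin r\omega}{r\sin\omega}=\frac1r\sum_{|l|\le(r-1)/2}\cos2l\omega .$$
This is a polynomial of degree $(r-1)/2$. On $[0,\tau_{i-1}]$ it satisfies
$$|h(y)|\le1,\qquad y\,h(y)^2\le\tau_i,\qquad1-h(y)\le y/\tau_i .$$
So $\Lambda$ is a mask on every graph. Each round multiplies the degree by $O(rL)$, and the final degree is $\tilde O(r^p)=\tilde O(\sqrt k)$.

By Lemma 6.2,
$$\sum_v(1-\Lambda_{vv})\le\frac{\operatorname{Tr}M_{i-1}}{\tau_i}=O(r^{2p}+sr^2)\le n^{1-\beta/2}.$$
Let $u$ be one of the two eigenvectors of Lemma 6.3. It is close to a vector with small entries. So $\|(Q^\circ-Q)u\|=o(1)$, and $\|\Lambda u-u\|=o(1)$ in every round. Hence $u^{\mathsf T}M_0u\ge1-o(1)$, and then $u^{\mathsf T}Mu\ge1-o(1)$. Since $0\preceq M\preceq I$, this gives $\|Mu-u\|=o(1)$. Thus $M$ has two eigenvalues $1-o(1)$, and
$$\mathbf x^{\mathsf T}M\mathbf x\ge\|\Pi\mathbf x\|^2-o(n)\ge\Omega(n).$$

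These guarantees hold for $2k$ edits with probability $1-o(1)$. Changing $k$ labels moves $x^{\mathsf T}Mx$ by $o(n)$. So by Lemma 5.2, they hold for $k$ edits with probability $1-O(e^{-\Omega(k^2/n)})$. This is enough for $k\ge n^{0.51}$. ∎

### 6.4 Removing the truncation

**Lemma 6.4.** *Let $f$ be a polynomial of degree $D\le n$ in $\bar A$ that is bounded by $n^2$ on all graphs. There is a polynomial $\tilde f$ in $A$, of degree $\tilde O(\sqrt{kD}+D)$, such that $\mathbb E\max_{N_k(\mathbf G_b)}|f-\tilde f|\le n^{-2}$ for $b=0,1$.*

*Proof.* Möbius inversion over graphs of maximum degree at most $\Delta$ gives $\|f\|_1\le n^{O(D)}$. Each monomial is a Boolean function $\chi$ of the pairs that meet a set $U$ with $|U|\le2D$. It vanishes when $e_U>w:=2D\Delta$. Let $\chi'$ be the part of its multilinear expansion in $A$ of degree at most $w$. Then $\chi'=\chi$ when $e_U\le w$, and always $|\chi'|\le n^{O(w)}$.

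Put $k_1=2k+DL^6$. By [Pat92, dW08], the indicator of $y\le w$ can be approximated on $\{0,\dots,k_1\}$ within $\delta$ by a polynomial $p$ of degree $O(\sqrt{k_1w}+\sqrt{k_1\log(1/\delta)})$. Take $\delta=n^{-Cw}$ for a large constant $C$, and replace each $\chi$ by $\chi'\cdot p(e_U)$.

The resulting polynomial $\tilde f$ has degree $O(L\sqrt{k_1D})$. It is within $n^{-3}$ of $f$ whenever $e_U\le k_1$ for all $U$ with $|U|\le2D$. By a Chernoff bound and a union bound, this holds on all of $N_k(\mathbf G_b)$ except with probability $e^{-k_1/3}$. On the remaining graphs, Newton's interpolation formula gives $|\tilde f|\le n^{O(L\sqrt{k_1D})}=e^{o(k_1)}$. ∎

**Putting things together.** Apply Lemma 6.4 to $f$ and to each entry of $F$ from Sections 6.2 and 6.3. The degrees $\tilde O(k^{1/3+\beta})$ and $\tilde O(k^{1/2})$ become $\tilde O(k^{2/3+\beta})$ and $\tilde O(k^{3/4})$. This completes the proof of Theorem 1.4. ∎

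## References

- [ACL11] A. Ambainis, A. Childs, Y.-K. Liu. Quantum property testing for bounded-degree graphs. RANDOM 2011.
- [Amb07] A. Ambainis. Quantum walk algorithm for element distinctness. SIAM J. Comput., 2007.
- [AS04] S. Aaronson, Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. J. ACM, 2004.
- [BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
- [BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. FOCS 2025.
- [BKT18] M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back. STOC 2018.
- [BLM18] C. Bordenave, M. Lelarge, L. Massoulié. Non-backtracking spectrum of random graphs. Ann. Probab., 2018. arXiv:1501.06087.
- [BMR21] J. Banks, S. Mohanty, P. Raghavendra. Local statistics, semidefinite programming, and community detection. SODA 2021.
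- [DdNS21] J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. FOCS 2021. arXiv:2111.08568.
- [dW08] R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. Quantum Inf. Comput., 2008.
- [HHM+26] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.
- [HKP+17] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. The power of sum-of-squares for detecting hidden structures. FOCS 2017.
- [HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS 2017.
- [HW21] J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. ITCS 2021.
- [JV26] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- [KŠW07] H. Klauck, R. Špalek, R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. SIAM J. Comput., 2007.
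- [LLV17] C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. Random Structures Algorithms, 2017.
- [Mao26] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- [Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC 2014.
- [MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields, 2015.
- [MNS18] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. Combinatorica, 2018.
- [MRW24] S. Mohanty, P. Raghavendra, D. Wu. Robust recovery for stochastic block models, simplified and generalized. STOC 2024. arXiv:2402.13921.
- [Pat92] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. STOC 1992.
- [She18] A. Sherstov. Algorithmic polynomials. STOC 2018.
- [Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.
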